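# Fenchel's duality theorem for nearly convex functions on noncommutative groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Near convexity with constant 1/2 can be written as $2f(x)\le f(xh)+f(xh^{-1})$, so it makes sense on every group. We prove Fenchel's duality theorem on arbitrary divisible groups, with polynomial maps of degree at most $s$ as dual variables. The nearly convex function is real-valued and of size at most $o(n^{s+1})$ on words of length $n$, while the nearly concave one is only required to be proper. For $s\le2$ nothing else is needed. For $s\ge3$ we assume a Slater type condition or the solvability of the primal problem. Growth of order $n^{s+1}$ already permits an infinite duality gap. For continuous real-valued functions on a connected Lie group with surjective exponential map, we determine exactly when the growth condition can be dropped: the group must not map continuously onto the affine group of the line or onto a spiral group of slope at most 1.

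**Keywords.** Fenchel duality, nearly convex functions, polynomial maps, nilpotent groups, Lie groups

**AMS subject classification (2020).** 49N15, 26A51, 39B62, 20F18, 22E25

## 1 Introduction

Fenchel's duality theorem ([17], Theorem 31.1) computes the infimum of $f-g$, for $f$ convex and $g$ concave on $\mathbb R^n$, as the maximum of the difference $g^*-f^*$ of the conjugates, provided that the relative interiors of the domains meet. Boţ, Grad and Wanka ([4]) showed that the convexity inequality is needed for only one weight $\alpha\in(0,1)$, as long as the epigraphs have non-empty relative interiors. Functions with this property are called nearly convex. They were introduced by Aleman ([1]), following the work of Green and Gustin ([7]) on sets. For $\alpha=1/2$ the inequality uses no scalars, only the group law. This raises the question of how much linear structure Fenchel's theorem really needs and, above all, whether it needs commutativity.

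For commutative groups and monoids there is a developed theory. Borwein and Giladi ([3]) obtained sandwich and Fenchel type theorems with additive dual variables, and Li and Mastroeni ([14]) proved separation theorems under weak interiority conditions. On Riemannian manifolds, Bergmann et al. ([2]) defined conjugates by means of the logarithm at a base point. For noncommutative groups two rigidity results are closest to our subject. Stetkær ([18]) proved that the solutions of Jensen's equation $f(xh)+f(xh^{-1})=2f(x)$ factor through a nilpotent quotient of class 2. The Polymath collaboration ([16]) proved that homogeneous length functions, which are special nearly convex functions, factor through the abelianization. We know of no Fenchel theorem for nearly convex functions on general noncommutative groups.

Our aim is to prove such a theorem and to locate its limits. On a divisible group, strong duality holds with polynomial dual variables of degree at most $s$ if $f$ is real-valued and has growth $o(n^{s+1})$. For $s\ge3$ we also require that the domain of $g$ have a core point or that the primal problem have a solution. The dual solution can be taken to be a homomorphism when $s=1$ and a solution of Jensen's equation when $s=2$. The growth bound is optimal for every $s$. No continuity, amenability or finiteness assumption is made.

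On connected Lie groups with surjective exponential map we settle the problem for continuous real-valued functions of arbitrary growth. Strong duality holds for all of them if and only if the group has no quotient in an explicit family $G_\theta$, $0\le\theta\le1$. Even when it has one, duality survives if $f$ has subexponential growth.

The next section contains the definitions and the lemmas on nilpotent groups. In the third section we show that a nearly convex function of polynomial growth on any group factors through a nilpotent quotient. The fourth section gives the duality theorem and examples showing the role of its hypotheses. The fifth treats Lie groups, and some conclusions close the paper.

## 2 Preliminaries

The identity of a group $G$ is denoted by $1$, and $[x,y]=xyx^{-1}y^{-1}$. The lower central series is $\gamma_1(G)=G$, $\gamma_{k+1}(G)=[\gamma_k(G),G]$. If $S$ generates $G$, then $\gamma_k(G)$ is the normal closure of the simple commutators $[a_1,\dots,a_k]=[[a_1,\dots,a_{k-1}],a_k]$ with $a_i\in S$. Moreover,
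$$[a_1^n,\dots,a_k^n]\equiv[a_1,\dots,a_k]^{n^k}\pmod{\gamma_{k+1}(G)}.\tag{1}$$
The group is *divisible* if each element has an $n$-th root for every $n\ge1$. A function on a Lie group is *coercive* if its sublevel sets are compact.

**Definition 2.1.** A function $f:G\to\mathbb R\cup\{+\infty\}$ is *nearly convex* if
$$2f(x)\le f(xh)+f(xh^{-1})\quad\forall x,h\in G.$$
A function $g$ is *nearly concave* if $-g$ is nearly convex. It is *proper* if $\operatorname{dom}(g)=\{x:g(x)>-\infty\}$ is non-empty.

For real-valued functions on $\mathbb R^n$ this agrees with the notion in [4], since the convexity inequality for one weight implies the one for the weight $1/2$ ([12]).

**Definition 2.2.** For $f:G\to\mathbb R$ and a finite symmetric set $S\subseteq G$ containing $1$, put $M_S(n)=\max_{x\in S^n}\max\{f(x),0\}$. We say that $f$ has *growth* $o(n^d)$ if $M_S(n)=o(n^d)$ for every such $S$, and similarly for $O(n^d)$. The growth is *subexponential* if $M_S(n)=O(e^{\varepsilon n})$ for all $S$ and all $\varepsilon>0$.

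**Definition 2.3.** Let $\Delta_hu(x)=u(xh)-u(x)$. The space $\mathcal P_s(G)$ of *polynomial maps of degree at most $s$* (cf. [13]) consists of the functions $u:G\to\mathbb R$ with $\Delta_{h_1}\cdots\Delta_{h_{s+1}}u=0$ for all $h_i\in G$. For such $u$ the *conjugates* are
$$f^*(u)=\sup_{x\in G}\{u(x)-f(x)\},\qquad g^*(u)=\inf_{x\in G}[u(x)-g(x)].$$

Thus $\mathcal P_1(G)$ consists of the homomorphisms into $\mathbb R$ plus the constants, and $\mathcal P_s(\mathbb Q)$ consists of the ordinary polynomials of degree at most $s$. Every $u\in\mathcal P_s(G)$ is constant on the cosets of $\gamma_{s+1}(G)$, because $c-1$ lies in the $(s+1)$-st power of the augmentation ideal for $c\in\gamma_{s+1}(G)$.

**Definition 2.4.** A point $x_0$ is a *core point* of $D\subseteq G$ if, for each $h\in G$, there are infinitely many $n$ such that $x_0k\in D$ for some $k$ with $k^n=h$.

Every point of a divisible group is a core point of the group. In a Lie group with surjective exponential map, interior points are core points.

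**Example 2.1.** Let $G$ be a subgroup of $SL_2(\mathbb C)$ in which $|\operatorname{tr}h|\ge2$ for all $h$. The Cayley–Hamilton theorem gives
$$xh+xh^{-1}=(\operatorname{tr}h)\,x,\tag{2}$$
so every seminorm on the complex $2\times2$ matrices is nearly convex on $G$. This applies to the free group generated by $\begin{pmatrix}1&2\\0&1\end{pmatrix}$ and $\begin{pmatrix}1&0\\2&1\end{pmatrix}$, whose traces are congruent to $2$ modulo $4$.

**Lemma 2.1.** *Let $f:G\to\mathbb R$ be nearly convex.*

*(a) The functions $v\mapsto f(xvy)$ and $v\mapsto f(v^{-1})$ are nearly convex, and*
$$f(xh^ny)-f(xy)\ge n\,[f(xhy)-f(xy)]\quad\forall n\ge1.\tag{3}$$

*(b) The set $K_f=\{c: f(xcy)=f(xy)\ \forall x,y\in G\}$ is a normal subgroup and $G/K_f$ is torsion-free. If $f(xc^{\pm1}y)\le f(xy)$ for all $x,y$ and both signs, then $c\in K_f$.*

**Proof.** Part (a) follows from $xvh^{\pm1}y=xvy\,(y^{-1}hy)^{\pm1}$ and $(vh^{\pm1})^{-1}=v^{-1}(vhv^{-1})^{\mp1}$. In particular, the sequence $n\mapsto f(xh^ny)$ is convex, which gives (3). If $c^n\in K_f$, the convex sequence $j\mapsto f(xc^jy)$ is periodic and hence constant, so $c\in K_f$. The other claims in (b) are immediate. □

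Sums and suprema of nearly convex functions are also nearly convex.

**Lemma 2.2.** *Let $\rho:G\to Q$ be a surjective homomorphism. Assume that every element of $G$ is a square and that squaring is injective on $Q$. If $f$ is nearly convex and $f_\rho(q)=\inf\{f(x):\rho(x)=q\}$ is never $-\infty$, then $f_\rho$ is nearly convex. If $\rho$ is a continuous homomorphism of Lie groups and $f$ is coercive, then so is $f_\rho$.*

**Proof.** Let $\rho(y)=qk^{-1}$ and $\rho(z)=qk$, and choose $h$ with $h^2=y^{-1}z$. Then $\rho(h)=k$, so $2f_\rho(q)\le2f(yh)\le f(y)+f(z)$. Now take infima over $y$ and $z$. In the coercive case the sublevel sets of $f_\rho$ are the images of those of $f$. □

We use the Mal'cev correspondence ([11]). A torsion-free divisible nilpotent group of class at most $s$ is a Lie algebra $\mathfrak q$ over $\mathbb Q$ of class at most $s$, equipped with the Baker–Campbell–Hausdorff product $x\cdot y=x+y+\frac12[x,y]+\cdots$, where the bracket is now the Lie bracket. Real nilpotent Lie algebras give the simply connected nilpotent Lie groups in the same way. On such a group, near convexity means
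$$2f(\mu(y,z))\le f(y)+f(z),\quad\text{where }\mu(y,z)=y\cdot\tfrac12(y^{-1}\cdot z).$$
The Lie polynomial $\mu$ has linear part $(y+z)/2$, and equals it when $s\le2$.

If $\lambda:\mathfrak q\to\mathbb R$ is additive and $x_0\in\mathfrak q$, then
$$x\mapsto\lambda(x_0^{-1}\cdot x)\ \text{ belongs to }\mathcal P_s(\mathfrak q).\tag{4}$$
Indeed, $y\cdot(t_1h_1)\cdots(t_{s+1}h_{s+1})$ has degree at most $s$ in $(t_1,\dots,t_{s+1})$, so its alternating sum over $\{0,1\}^{s+1}$ vanishes.

**Lemma 2.3.** *Let $\mathfrak h$ be a finite-dimensional nilpotent Lie algebra over $\mathbb Q$. Every nearly convex $f:\mathfrak h\to\mathbb R$ is Lipschitz on the bounded sets of $\mathfrak h\subseteq\mathfrak h\otimes_{\mathbb Q}\mathbb R$. Hence it extends to a continuous nearly convex function on $\mathfrak h\otimes_{\mathbb Q}\mathbb R$.*

**Proof.** For a Mal'cev basis $X_1,\dots,X_k$, the map $t\mapsto(t_1X_1)\cdots(t_kX_k)$ is a polynomial bijection $\mathbb Q^k\to\mathfrak h$ with polynomial inverse ([5]). By Lemma 2.1(a), $f$ is convex in each of these coordinates. On a cube centered at $0$ it is therefore bounded above by its maximum over the vertices. Reflecting one coordinate at a time shows that it is bounded below there. Hence it is uniformly Lipschitz in each coordinate on the cube of half the size. □

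**Lemma 2.4.** *Let $\mathfrak q$ be a nilpotent Lie algebra over $\mathbb Q$, of any dimension. Let $f:\mathfrak q\to\mathbb R$ be nearly convex and $g$ proper nearly concave. If $f-g$ attains its minimum at $x_0$, then there is an additive $\lambda:\mathfrak q\to\mathbb R$ with*
$$g(x)-g(x_0)\le\lambda(x_0^{-1}\cdot x)\le f(x)-f(x_0)\quad\forall x\in\mathfrak q.$$

**Proof.** After a translation we may assume $x_0=0$, $f(0)=g(0)=0$ and $g\le f$. The function $t\mapsto f(tX)$ is convex on $\mathbb Q$, so $p(X)=\lim_{t\downarrow0}f(tX)/t$ is finite, $\mathbb Q_+$-homogeneous and at most $f(X)$. Finitely many elements generate a finite-dimensional subalgebra, to which Lemma 2.3 applies. Since $\mu(tX,tY)=t(X+Y)/2+O(t^2)$, it follows that $p$ is subadditive.

Let $X_1,\dots,X_k\in\operatorname{dom}(g)$. By adding zeros we may assume that $k$ is a power of $2$. For $t=2^{-j}$ we have $g(tX_i)\ge tg(X_i)$. Taking iterated midpoints of the points $tX_i$ yields a point $w_t=\frac tk\sum X_i+O(t^2)$ with
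$$f(w_t)\ge g(w_t)\ge\frac tk\sum g(X_i).$$
By Lemma 2.3, $p(\sum X_i)\ge\sum g(X_i)$. Repeating points gives $p(\sum r_iX_i)\ge\sum r_ig(X_i)$ for all $r_i\in\mathbb Q_+$.

We finish as in the Mazur–Orlicz theorem ([15]). Put
$$p_0(X)=\inf\Big\{p\Big(X+\sum r_iX_i\Big)-\sum r_ig(X_i)\Big\},$$
the infimum being taken over all such finite families. Then $p_0(X)\ge-p(-X)$, and $p_0$ is sublinear over $\mathbb Q$. The Hahn–Banach theorem for $\mathbb Q$-vector spaces gives an additive $\lambda\le p_0$. Thus $\lambda\le p\le f$, and $\lambda(-X)\le-g(X)$ for $X\in\operatorname{dom}(g)$. □

The last lemma supplies both a penalty function and counterexamples. The idea of comparing a homogeneous group with its Euclidean structure at a small scale is familiar from [8].

**Lemma 2.5.** *Let $\mathfrak g=V_1\oplus\dots\oplus V_d$, $d\ge2$, be a finite-dimensional real Lie algebra with $[V_i,V_j]\subseteq V_{i+j}$, where $V_k=0$ for $k>d$. Give it a Euclidean norm for which the $V_j$ are orthogonal. Write $x=(y,z)$ with $y\in W=V_1\oplus\dots\oplus V_{d-1}$ and $z\in V_d$. There is a continuous coercive $\psi:W\to[0,\infty)$ with $\psi(0)=0$ such that $\psi(y)+\lambda(z)$ is nearly convex, with growth $O(n^d)$, for every linear $\lambda$ of norm at most $1$.*

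*Consequently, every simply connected nilpotent Lie group carries a coercive nearly convex function with values in $[0,\infty)$.*

**Proof.** Let $\delta_r$ be the automorphism acting as $r^j$ on $V_j$. Put
$$\chi(y)=\max\{\sqrt{1+|y|^2}-2,\,0\},\qquad\psi(y)=\int_0^\infty r^{d-1}\chi(\delta_{1/r}y)\,dr.$$
The integrand is at most $|y|$ for $r\le1$ and vanishes for large $r$. So $\psi$ is finite and convex in the usual sense. It is positive off $0$, hence coercive, and $\psi\circ\delta_r=r^d\psi$.

The part of the integral over $[1/8,1/4]$ is smooth with positive definite Hessian on $1/2\le|y|\le3/2$, and the rest is convex. Hence there are $\kappa,\Lambda>0$ such that each unit vector $y$ has a subgradient $\xi$ with $|\xi|\le\Lambda$ and
$$\psi(y+w)\ge\psi(y)+\langle\xi,w\rangle+\kappa|w|^2\quad\text{for }|w|\le1/2.$$

Replace the bracket by $\tau[\cdot,\cdot]$, where $0<\tau\le1$. Consider $F(y,z)=\psi(y)+\lambda(z)$ along a curve $\sigma(t)=x\cdot(tX)$ of the resulting group. Let $v$ be the $W$-component of $\sigma'(0)$. By the Baker–Campbell–Hausdorff formula, $\sigma''(0)$ is a sum of iterated brackets of $x$ and $\sigma'(0)$, quadratic in the latter. As $V_d$ is central, only $W$-components enter. Thus $|\sigma''(0)|\le C\tau|v|^2$ if $x=(y,z)$ with $|y|=1$, and then
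$$\liminf_{t\to0}\frac{F(\sigma(t))+F(\sigma(-t))-2F(\sigma(0))}{t^2}\ge\big(2\kappa-(\Lambda+1)C\tau\big)|v|^2.$$
Fix $\tau$ so small that $2\kappa\ge(\Lambda+1)C\tau$. By dilation, the lower limit is then non-negative whenever $y\ne0$.

If $\sigma$ avoids $V_d$, Schwarz's criterion on the second symmetric derivative shows that $F\circ\sigma$ is convex. If $\sigma$ meets $V_d$, it is an affinely parametrized straight line, and $F\circ\sigma$ is again convex. The map $x\mapsto\tau x$ is an isomorphism onto the original group, so $\tau\psi(y/\tau)$ has the required convexity property.

For $x\in S^n$, the element $\delta_{1/n}x$ is a product of $n$ factors at distance $O(1/n)$ from the identity in a left-invariant Riemannian metric. It therefore stays in a compact set, which gives the growth bound.

Finally, every simply connected nilpotent Lie group is a quotient of a free nilpotent one, which is graded. On the latter, $\psi(y)+|z|$ is coercive and nearly convex, and Lemma 2.2 applies. □

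## 3 Nearly convex functions of polynomial growth

Example 2.1 shows that a nearly convex function can depend on a free group in an essential way. We prove that this requires fast growth. In the two lemmas, $G$ is generated by a finite symmetric set $S\ni1$, the word length is denoted by $|x|$, and $0<\varepsilon\le1/32$.

**Lemma 3.1.** *Let $\mathcal C$ be the set of nearly convex functions $\varphi$ with $0\le\varphi(x)\le e^{\varepsilon|x|}$ for all $x$. Put*
$$\nu(v)=\sup_{\varphi\in\mathcal C}[\varphi(v)-\varphi(1)],\qquad\ell=\log(1+\nu).$$
*Then $0\le\ell<\infty$, $\ell(1)=0$, and for all $v,w\in G$ and $n\ge1$:*

*(a) $\ell(v^{-1})=\ell(v)$ and $\ell(vw)\le\ell(v)+\ell(w)$;*

*(b) $\ell(wvw^{-1})\le e^{2\ell(w)}\ell(v)$;*

*(c) $n\ell(v)\le e^{\ell(v^n)}\ell(v^n)$;*

*(d) $\ell(a)\le8\varepsilon$ for $a\in S$.*

**Proof.** The function $\Phi=\sup\mathcal C$ belongs to $\mathcal C$. It is symmetric, $\Phi\ge1$, and $\Phi-1\le\nu\le\Phi$.

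For fixed $y$, the function $x\mapsto\Phi(xy)e^{-\varepsilon|y|}$ is in $\mathcal C$, so $\Phi(xy)\le\Phi(x)e^{\varepsilon|y|}$. Hence, for fixed $x$, the function $y\mapsto\Phi(xy)/\Phi(x)$ is in $\mathcal C$, and $\Phi(xy)\le\Phi(x)\Phi(y)$. It follows that $v\mapsto\varphi(xvy)/(\Phi(x)\Phi(y))$ is in $\mathcal C$ whenever $\varphi$ is. Therefore
$$\varphi(xvy)-\varphi(xy)\le(1+\nu(x))(1+\nu(y))\,\nu(v)\quad\forall\varphi\in\mathcal C.$$
This yields
$$\nu(vw)\le\nu(v)+(1+\nu(v))\nu(w),\qquad\nu(wvw^{-1})\le(1+\nu(w))^2\nu(v).$$
Since $\mathcal C$ is invariant under inversion of the argument, (a) follows. Part (b) follows from $\log(1+rt)\le r\log(1+t)$ for $r\ge1$.

By (3), $n\nu(v)\le\nu(v^n)$. This gives (c), because $\ell\le\nu\le e^\ell\ell$. For $a\in S$ and $n=\lceil1/\varepsilon\rceil$ it also gives $\nu(a)\le e^{\varepsilon n}/n\le e^2\varepsilon$, which proves (d). □

The next estimate is of the type known from Gleason's lemmas ([19]). Its proof adapts the splitting identity and the random walk of [16, Section 2]. A local version of that argument is given in [16, Theorem 4.6 and Remark 4.8]. Here homogeneity and conjugation invariance hold only approximately, and the bound must be proportional to $\ell(v)$ alone so that it can be iterated.

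**Lemma 3.2.** *If $\ell(v),\ell(w)\le\beta$ and $0<\beta\le1/4$, then $\ell([v,w])\le C_0\beta^{1/5}\ell(v)$, where $C_0=e^{38}$.*

**Proof.** Put $c=[v,w]$ and $\alpha=\ell(v)$. By Lemma 3.1(a) and (b), $\ell(c)\le(1+e^{2\beta})\alpha\le3\alpha$, so we may assume $\alpha>0$. Set
$$N=\lfloor\beta^{-2/5}\rfloor,\qquad n=\lfloor1/(N^2\alpha)\rfloor,\qquad F(m,k)=\ell(v^mc^k).$$
Then $N,n\ge1$, and we have
$$\alpha\le\beta\le1/N,\qquad n\alpha\le1/N^2,\qquad1/n\le2N^2\alpha,\qquad F(m,k)\le(|m|+3|k|)\alpha.$$

Let $|m|\le2N$ and $|k|\le N$. Define
$$x=v^mc^k,\qquad y=v^{m-1}c^k,\qquad z=(vw)^{-1}v^{m+1}c^{k-1}(vw).$$
Then $x=vy=w(zv^{-1})w^{-1}$. Moreover, $\ell(y)=F(m-1,k)$ and $\ell(z)\le e^{4/N}F(m+1,k-1)$.

The elements $x_j=(vy)^jw(zv^{-1})^j$ satisfy
$$x_0=w,\qquad x_j=v(yx_{j-1}z)v^{-1},\qquad x^{2n}=x_nw^{-1}.$$
By induction on $j$,
$$\ell(x^{2n})\le e^{2n\alpha}\big(n\ell(y)+n\ell(z)+2\beta\big).$$
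We also have $\ell(x^{2n})\le10nN\alpha\le10/N$. Lemma 3.1(c) now gives
$$F(m,k)\le e^{16/N}\Big(\tfrac12F(m-1,k)+\tfrac12F(m+1,k-1)+\frac\beta n\Big).$$

Iterate this inequality $2N$ times, starting from $(0,N)$. All points visited lie in the permitted range. The walk ends at $(\xi,-\xi/2)$, where $\xi$ is a sum of $2N$ independent uniform signs. Since $\mathbb E|\xi|\le\sqrt{2N}$,
$$\ell(c^N)\le e^{32}\Big(\tfrac52\alpha\sqrt{2N}+\frac{2N\beta}{n}\Big)\le4e^{32}\alpha\big(\sqrt N+N^3\beta\big).$$
As $\ell(c^N)\le3N\alpha\le3$, another use of Lemma 3.1(c) yields
$$\ell(c)\le4e^{35}\alpha\,(N^{-1/2}+N^2\beta)\le10e^{35}\alpha\beta^{1/5}.\qquad\square$$

**Theorem 3.1.** *Let $G$ be any group and $s\ge1$ an integer. If $f:G\to\mathbb R$ is nearly convex with growth $o(n^{s+1})$, then $\gamma_{s+1}(G)\subseteq K_f$.*

**Proof.** An identity $f(xcy)=f(xy)$ with $c\in\gamma_{s+1}(G)$ involves only finitely many elements. So we may assume that $G$ is generated by a finite symmetric set $S\ni1$.

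Suppose that $f\le Ae^{\varepsilon|\cdot|}$ with $A>0$. For fixed $x,y$, the function $v\mapsto\max\{f(xvy)-f(xy),0\}$, divided by $Ae^{|x|+|y|}+|f(xy)|$, belongs to $\mathcal C$. Hence
$$f(xc^{\pm1}y)-f(xy)\le\big(Ae^{|x|+|y|}+|f(xy)|\big)\big(e^{\ell(c)}-1\big).\tag{5}$$
The growth assumption allows us to take $A=O(\varepsilon^{-s-1})$ as $\varepsilon\to0$.

Let $c$ be a simple commutator of weight $k=5s+2$ in the generators, and let $\varepsilon$ be so small that $C_0(8\varepsilon)^{1/5}\le1$. Repeated use of Lemma 3.2 with $\beta=8\varepsilon$ gives
$$\ell(c)\le8\varepsilon\big(C_0(8\varepsilon)^{1/5}\big)^{k-1}=O(\varepsilon^{s+1+1/5}).$$
So the right-hand side of (5) tends to $0$ with $\varepsilon$. By Lemma 2.1(b), $c\in K_f$. Therefore $\gamma_{5s+2}(G)\subseteq K_f$.

Now assume that $\gamma_{k+1}(G)\subseteq K_f$ for some $k\ge s+1$, and let $c=[a_1,\dots,a_k]$ with $a_i\in S$. The element $w_n=[a_1^n,\dots,a_k^n]$ has length $O(n)$. By (1) and (3),
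$$n^k\,[f(xc^{\pm1}y)-f(xy)]\le f(xw_n^{\pm1}y)-f(xy)\le o(n^{s+1}).$$
Letting $n\to\infty$ gives $c\in K_f$, hence $\gamma_k(G)\subseteq K_f$. Descending induction finishes the proof. □

**Remark 3.1.** A homogeneous length function $l$ is conjugation invariant ([16, Lemma 2.8]), so $2l(x)=l(xh\cdot h^{-1}x)\le l(xh)+l(xh^{-1})$. Thus the case $s=1$ contains the theorem of [16] that $l$ vanishes on commutators. Theorem 3.1 assumes neither a triangle inequality, nor symmetry, nor homogeneity.

The same lemmas reach beyond polynomial growth.

**Theorem 3.2.** *Let $G$ be generated by a finite symmetric set $S\ni 1$ and have finite abelianization. There is an $\varepsilon>0$ such that every nearly convex $f:G\to\mathbb R$ with $M_S(n)=O(e^{\varepsilon n})$ is constant.*

**Proof.** For some $q\ge1$, each $a^q$ with $a\in S$ is a product of conjugates of commutators of generators. Fix these expressions and let $\alpha=\max_{a\in S}\ell(a)$. Lemmas 3.1 and 3.2 give $q\alpha\le C\varepsilon^{1/5}\alpha$, with $C$ depending only on the expressions. Hence $\alpha=0$ for small $\varepsilon$, and (5) shows that $S\subseteq K_f$. □

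## 4 The extension of Fenchel's duality theorem

To the primal problem
$$(P)\qquad\inf_{x\in G}[f(x)-g(x)]$$
we attach the dual problem
$$(P_s^*)\qquad\sup_{u\in\mathcal P_s(G)}\{g^*(u)-f^*(u)\}.$$
By the definition of the conjugates, the dual value never exceeds the primal one.

**Theorem 4.1.** *Let $G$ be a divisible group and $s\ge1$ an integer. Let $f:G\to\mathbb R$ be nearly convex and $g:G\to\mathbb R\cup\{-\infty\}$ proper nearly concave. Assume that $f$ has growth $o(n^{s+1})$ or, more generally, that $\gamma_{s+1}(G)\subseteq K_f$. If at least one of the conditions*

*(i) $s\le2$,*

*(ii) $\operatorname{dom}(g)$ has a core point (for instance, $g$ is real-valued),*

*(iii) $(P)$ has an optimal solution*

*is satisfied, then*
$$\inf_{x\in G}[f(x)-g(x)]=\max_{u\in\mathcal P_s(G)}\{g^*(u)-f^*(u)\}.\tag{6}$$
*For $s=1$ the maximum is attained at a homomorphism $G\to\mathbb R$, and for $s=2$ at a solution of Jensen's equation.*

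**Proof.** Let $m$ be the primal value. If $m=-\infty$, then $u=0$ is optimal, so assume $m\in\mathbb R$.

By Theorem 3.1 and Lemma 2.1(b), the group $G/K_f$ is torsion-free, divisible and nilpotent of class at most $s$. Identify it with a Lie algebra $\mathfrak q$ over $\mathbb Q$, let $\rho:G\to\mathfrak q$ be the quotient map, and regard $f$ as a function on $\mathfrak q$. Put
$$\bar g(q)=\sup\{g(x):\rho(x)=q\}.$$
Then $\inf(f-\bar g)=m$, and $\bar g$ is proper and nearly concave by Lemma 2.2. It suffices to find $u\in\mathcal P_s(\mathfrak q)$ with $\bar g^*(u)-f^*(u)\ge m$, since $u\circ\rho$ then solves $(P_s^*)$. This inequality holds in particular when
$$\bar g+m\le u\le f.\tag{7}$$

*Case (i).* Here $\mu(y,z)=(y+z)/2$. So $f$ and $-\bar g$ are nearly convex on the additive group of $\mathfrak q$, and the function
$$V(w)=\inf_{q\in\mathfrak q}[f(q+w)-\bar g(q)]$$
satisfies the midpoint inequality as well. Since $V<+\infty$ and $V(w)+V(-w)\ge2V(0)=2m$, it is real-valued. Apply Lemma 2.4 on the additive group to $V$ and to the function equal to $m$ at $0$ and to $-\infty$ elsewhere. We obtain an additive $\lambda$ with $V\ge m+\lambda$, that is,
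$$f(y)-\bar g(q)\ge m+\lambda(y)-\lambda(q)\quad\forall y,q\in\mathfrak q.$$
Hence $\bar g^*(\lambda)-f^*(\lambda)\ge m$, and $\lambda\in\mathcal P_s(\mathfrak q)$ by (4). The function $\lambda\circ\rho$ solves Jensen's equation, and it is a homomorphism if $s=1$.

*Case (iii).* The function $f-\bar g$ attains its minimum at some $x_0\in\mathfrak q$. With $\lambda$ from Lemma 2.4, the polynomial map $u(x)=f(x_0)+\lambda(x_0^{-1}\cdot x)$ satisfies (7).

*Case (ii).* Let $E\subseteq\mathfrak q$ be a finite set meeting $\operatorname{dom}(\bar g)$, and let $\eta\in(0,1]$. Denote by $\mathfrak h$ the subalgebra generated by $E$, and put $L=\mathfrak h\otimes_{\mathbb Q}\mathbb R$. Extend $f|_{\mathfrak h}$ continuously to $L$ by Lemma 2.3. Let $\hat g$ be the upper semi-continuous envelope on $L$ of the function equal to $\bar g$ on $\mathfrak h$ and to $-\infty$ elsewhere. The continuity of $f$ and $\mu$ implies that $\hat g\le f-m$ and that $\hat g$ is nearly concave.

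By Lemma 2.5 there is a coercive nearly convex $\psi\ge0$ on $L$. After scaling, $\psi\le\eta$ on $E$. The function $f+\psi-\hat g$ is lower semi-continuous and at least $m+\psi$, so it attains its minimum at some $x_1\in L$. Apply Lemma 2.4 to $f+\psi$ and $\hat g$, regarding $L$ as a Lie algebra over $\mathbb Q$. This gives a polynomial map
$$u_{E,\eta}(x)=(f+\psi)(x_1)+\lambda(x_1^{-1}\cdot x)$$
of degree at most $s$ with $\hat g+m\le u_{E,\eta}\le f+\psi$. In particular,
$$\bar g+m\le u_{E,\eta}\le f+\eta\quad\text{on }E.\tag{8}$$

Direct the pairs $(E,\eta)$ by increasing $E$ and decreasing $\eta$. We claim that the net $u_{E,\eta}(x)$ is eventually bounded for each $x\in\mathfrak q$. Let $x_0$ be the image under $\rho$ of a core point of $\operatorname{dom}(g)$, and write $x=x_0\cdot X$. There are distinct rationals $t_0,\dots,t_s$ with $x_0\cdot(t_iX)\in\operatorname{dom}(\bar g)$. Once $E$ contains $x_0$, $X$ and these points, $t\mapsto u_{E,\eta}(x_0\cdot(tX))$ is an ordinary polynomial of degree at most $s$ on $\mathbb Q$. By (8) its values at $t_0,\dots,t_s$ are bounded independently of $(E,\eta)$. Interpolation bounds its value at $t=1$, which proves the claim.

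Let $u$ be the pointwise limit along an ultrafilter refining the net. Each identity defining $\mathcal P_s(\mathfrak q)$ involves finitely many points, so $u\in\mathcal P_s(\mathfrak q)$. Finally, (8) implies (7). □

**Remark 4.1.** No growth condition is needed when $G$ is nilpotent of class at most $s$. Take $G=\mathbb R^n$, $s=1$, and $f$ bounded above near a point. If the primal value is finite, the optimal homomorphism is bounded above near that point and is therefore linear. We recover the theorem of [4] for real-valued $f$ and for $g$ nearly concave with constant $1/2$, with no condition on the epigraph of $g$. Extended real-valued $f$, which [4] allows on $\mathbb R^n$, are not covered here. Constraints enter through $g$.

**Example 4.1.** The growth condition is optimal for every $s$. Let $G$ be the free nilpotent real Lie group of class $d=s+1$ on two generators. With $\psi$ and $\lambda\ne0$ as in Lemma 2.5, put
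$$f(y,z)=\lambda(z)+\psi(y),\qquad g(y,z)=\lambda(z)-\psi(y).$$
Both $f$ and $-g$ are continuous and nearly convex, with growth $O(n^{s+1})$. The primal value is $0$, and it is attained. Every $u\in\mathcal P_s(G)$ is constant on $\gamma_{s+1}(G)=V_{s+1}$, where $f$ is unbounded below. Hence $f^*(u)=+\infty$, and the dual value is $-\infty$.

**Remark 4.2.** Divisibility cannot simply be omitted, even for commutative groups. On $\mathbb Z^2$ take $f=|x_1+x_2-1|$ and $g=-|x_1-x_2|$. By parity, the primal value is $1$. For $u\in\mathcal P_1(\mathbb Z^2)$, however,
$$2g^*(u)\le u(0,0)+u(1,1)=u(1,0)+u(0,1)\le2f^*(u).$$

## 5 The case of Lie groups

For $\theta\ge0$ put $\zeta=1+i\theta$, and let $G_\theta$ be the group of matrices
$$(a,c)=\begin{pmatrix}e^{\zeta a/2}&c\\0&e^{-\zeta a/2}\end{pmatrix},\qquad a\in\mathbb R,$$
where $c\in\mathbb R$ if $\theta=0$ and $c\in\mathbb C$ if $\theta>0$. Thus $G_0$ is the connected affine group of the line. For $\theta>0$ we call $G_\theta$ the *spiral group of slope $\theta$*. We have
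$$\tfrac14|\operatorname{tr}(a,c)|^2=|\cosh(\zeta a/2)|^2=\sinh^2(a/2)+\cos^2(\theta a/2)>0.\tag{9}$$
Since $(a,c)^2=(2a,2c\cosh(\zeta a/2))$, squaring is bijective on $G_\theta$. The quantity in (9) is at least $1$ for all $a$ when $\theta\le1$. It is less than $1$ for small $a\ne0$ when $\theta>1$. This distinction decides whether duality holds.

**Theorem 5.1.** *Let $G$ be a connected Lie group with surjective exponential map. Let $s\ge1$ be such that the lower central series of its Lie algebra is constant from the $(s+1)$-st term on. Let $f:G\to\mathbb R$ be continuous and nearly convex, let $g$ be proper nearly concave, and assume one of the conditions (i)–(iii) of Theorem 4.1. Then (6) holds in each of the following cases:*

*(a) $G$ has no continuous homomorphism onto a group $G_\theta$ with $0\le\theta\le1$;*

*(b) $f$ has subexponential growth.*

*Conversely, if $G$ has such a homomorphism, there are continuous real-valued nearly convex functions $f$ and $-g$, of at most exponential growth, for which $(P)$ has value $2$, while $g^*(u)-f^*(u)\le0$ for every polynomial map $u$ of any degree.*

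**Proof.** The subgroup $K_f$ is closed, so $H=G/K_f$ is a connected Lie group. If $H$ is nilpotent, its class is at most $s$, and Theorem 4.1 applies. Assume that $H$ is not nilpotent. We show that both (a) and (b) then fail.

*Step 1: the structure of $H$.* By Lemma 2.1(b), $H$ is torsion-free, so it has no non-trivial compact subgroup. By the structure theory of Lie groups ([10]), $H$ is simply connected, and its Levi factor is a product of copies of the universal cover of $SL_2(\mathbb R)$. The exponential map of $H$ is surjective and that of $SL_2(\mathbb R)$ is not. Hence the Levi factor is trivial and $H$ is solvable.

We use a theorem of Dixmier ([6]): if the exponential map of a simply connected solvable Lie group is surjective, then it is a diffeomorphism, and no operator $\operatorname{ad}X$ has a non-zero purely imaginary eigenvalue.

Choose a non-nilpotent quotient $\mathfrak k$ of the Lie algebra of $H$ all of whose proper quotients are nilpotent. The stable term $\mathfrak n\ne0$ of its lower central series lies in every non-zero ideal. So $\mathfrak n$ is a minimal ideal, it is abelian, and $[\mathfrak k,\mathfrak n]=\mathfrak n$. By Lie's theorem, $\mathfrak n$ is $\mathbb R$ or $\mathbb C$, with $\mathfrak k$ acting through a non-zero character $\omega:\mathfrak k\to\mathbb C$.

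Take $X$ with $\omega(X)\ne0$. Then $\operatorname{ad}X$ is invertible on $\mathfrak n$ and nilpotent on $\mathfrak k/\mathfrak n$. Its generalized kernel $\mathfrak k_0$ is therefore a subalgebra complementary to $\mathfrak n$. The ideal $\mathfrak k_0\cap\ker\omega$ of $\mathfrak k$ does not contain $\mathfrak n$, so it is zero. Since $\omega$ takes no non-zero purely imaginary value, $\omega(\mathfrak k_0)=\mathbb R(1+i\theta)$ for some real $\theta$. After complex conjugation we may assume $\theta\ge0$. Thus $\mathfrak k$ is the Lie algebra of $G_\theta$, and there is a continuous surjective homomorphism $\rho:H\to G_\theta$.

*Step 2: a coercive function.* Regard $f$ as a function on $H$, and fix a norm on the Lie algebra. For each unit vector $X$ we have $\exp X\ne1$, so $f(x\exp(X)y)\ne f(xy)$ for some $x,y\in H$. By near convexity, one of the two functions
$$v\mapsto f(xv^{\pm1}y)-f(xy)$$
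is positive at $\exp X$. By compactness of the unit sphere, the maximum $F$ of finitely many such functions satisfies $F(\exp X)\ge\delta>0$ for all unit vectors $X$. As $F(1)=0$ and $F$ is convex along one-parameter subgroups, $F(\exp X)\ge\delta|X|$ for $|X|\ge1$. Hence $F$ is coercive.

By Lemma 2.2, $F_\rho$ is coercive and nearly convex on $G_\theta$. It is bounded above on compact sets, because $\rho$ is an open map.

*Step 3: we have $\theta\le1$.* Suppose that $\theta>1$. Choose $j>0$ with $\kappa=|\cosh(\zeta j/2)|<1$, and then an integer $M$ with $\cos(\pi/(2M))>\kappa$. The rotations $(a,c)\mapsto(a,e^{it}c)$ are automorphisms of $G_\theta$. Let $D$ be the intersection of all rotated copies of a sublevel set of $F_\rho$. We take the level so high that $D$ contains all $(a,c)$ with $|a|\le Mj$ and $|c|\le1$. The set $D$ is compact, invariant under rotations and closed under midpoints.

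For $|k|\le M$ put $r_k=\max\{|c|:(kj,c)\in D\}\ge1$. By (2), the midpoint of $(a-j,c_1)$ and $(a+j,c_2)$ is
$$\Big(a,\ \frac{c_1+c_2}{2\cosh(\zeta j/2)}\Big).$$
Therefore $r_{k-1}+r_{k+1}\le2\kappa r_k$ for $|k|<M$. Multiply this by $w_k=\cos(\pi k/(2M))$ and sum over $|k|<M$. Using $w_{\pm M}=0$ and $w_{k-1}+w_{k+1}=2\cos(\pi/(2M))\,w_k$, we obtain
$$\cos\frac{\pi}{2M}\sum_{|k|<M}w_kr_k\le\kappa\sum_{|k|<M}w_kr_k.$$
This is a contradiction. So $\theta\le1$, and (a) fails.

*Step 4: exponential growth.* Choose $R$ such that $F_\rho(0,c)\ge1$ for $|c|\ge R$. Since $F_\rho(0,0)\le0$, inequality (3) gives $F_\rho(0,c)\ge\lfloor|c|/R\rfloor$ for $|c|\ge R$. Take $v,w\in H$ with $\rho(v)=(1,0)$ and $\rho(w)=(0,1)$. Then $\rho(v^nwv^{-n})=(0,e^{\zeta n})$, so
$$F(v^nwv^{-n})\ge\lfloor e^n/R\rfloor\quad\text{for large }n.$$
By the definition of $F$, there are a finite set $S\subseteq G$ and a constant $C$ with $M_S(2n+3)\ge e^n/R-C$. So (b) fails as well.

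*Step 5: the converse.* Let $\rho:G\to G_\theta$ be continuous and surjective, with $\theta\le1$. For $\rho(x)=(a,c)$ define
$$f(x)=|e^{\zeta a/2}|+|e^{-\zeta a/2}-c|,\qquad g(x)=-|c|.$$
The functions $f$ and $-g$ are seminorms of the matrix $\rho(x)$. They are nearly convex by (9) and Example 2.1, and they grow at most exponentially. Moreover,
$$f-g\ge e^{a/2}+e^{-a/2}\ge2,$$
with equality at the identity.

Let $u\in\mathcal P_k(G)$ with $k\ge1$. The image of $\gamma_{k+1}(G)$ under $\rho$ is the whole subgroup $\{a=0\}$. So, starting from any $x$, we can give $c$ any value without changing $a$ or $u(x)$. The value $c=0$ shows that $g^*(u)\le u(x)$. The value $c=e^{-\zeta a/2}$ shows that $f^*(u)\ge u(x)-e^{a/2}$. Hence $g^*(u)-f^*(u)\le e^{a/2}$ for every real $a$, and we let $a\to-\infty$. □

**Remark 5.1.** For $G=G_\theta$ one may take $s=1$. These groups are pairwise non-isomorphic, and their proper quotient Lie algebras are abelian. So on $G_\theta$ Fenchel's theorem, with homomorphisms as dual variables, holds for all continuous real-valued pairs if and only if $\theta>1$.

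## 6 Conclusions

Fenchel's duality theorem for nearly convex functions does not need a commutative group law. On every divisible group, a growth bound $o(n^{s+1})$ on the real-valued function $f$ gives strong duality with polynomial dual variables of degree at most $s$. For $s\ge3$ we assume in addition that $\operatorname{dom}(g)$ has a core point or that the primal problem is solvable. The bound is optimal for every $s$. On connected Lie groups with surjective exponential map, the groups $G_\theta$ with $0\le\theta\le1$ are the only obstruction for continuous real-valued functions, and they matter only when $f$ fails to have subexponential growth.

We have not decided whether conditions (ii) and (iii) can both be removed for $s\ge3$. Nor have we treated the case in which both $f$ and $g$ take infinite values.

## References

[1] Aleman, A. (1985): *On some generalizations of convex sets and convex functions*, Mathematica – Revue d'Analyse Numérique et de Théorie de l'Approximation 14, pp. 1–6.

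[2] Bergmann, R., Herzog, R., Silva Louzeiro, M., Tenbrinck, D., Vidal-Núñez, J. (2021): *Fenchel duality theory and a primal-dual algorithm on Riemannian manifolds*, Foundations of Computational Mathematics 21, pp. 1465–1504.

[3] Borwein, J. M., Giladi, O. (2018): *Convex analysis in groups and semigroups: a sampler*, Mathematical Programming 168, pp. 11–53.

[4] Boţ, R. I., Grad, S.-M., Wanka, G. (2005): *Fenchel's duality theorem for nearly convex functions*, Preprint 2005-13, Technische Universität Chemnitz; see also Journal of Optimization Theory and Applications 132(3) (2007), pp. 509–515.

[5] Corwin, L., Greenleaf, F. P. (1990): *Representations of nilpotent Lie groups and their applications, Part I*, Cambridge University Press, Cambridge.

[6] Dixmier, J. (1957): *L'application exponentielle dans les groupes de Lie résolubles*, Bulletin de la Société Mathématique de France 85, pp. 113–121.

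[7] Green, J. W., Gustin, W. (1950): *Quasiconvex sets*, Canadian Journal of Mathematics 2, pp. 489–507.

[8] Hebisch, W., Sikora, A. (1990): *A smooth subadditive homogeneous norm on a homogeneous group*, Studia Mathematica 96, pp. 231–236.

[9] Hall, P. (1969): *The Edmonton notes on nilpotent groups*, Queen Mary College Mathematics Notes, London (for the commutator calculus of Section 2).

[10] Hilgert, J., Neeb, K.-H. (2012): *Structure and geometry of Lie groups*, Springer, New York.

[11] Khukhro, E. I. (1998): *p-Automorphisms of finite p-groups*, Cambridge University Press, Cambridge.

[12] Kuhn, N. (1984): *A note on t-convex functions*, "General Inequalities 4" (W. Walter, ed.), Birkhäuser, Basel, pp. 269–276.

[13] Leibman, A. (2002): *Polynomial mappings of groups*, Israel Journal of Mathematics 129, pp. 29–60.

[14] Li, J., Mastroeni, G. (2026): *New separation theorems between convex sets in groups and applications*, arXiv:2611.39590.

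[15] Mazur, S., Orlicz, W. (1953): *Sur les espaces métriques linéaires (II)*, Studia Mathematica 13, pp. 137–179.

[16] Polymath, D. H. J. (2018): *Homogeneous length functions on groups*, Algebra & Number Theory 12(7), pp. 1773–1786.

[17] Rockafellar, R. T. (1970): *Convex analysis*, Princeton University Press, Princeton.

[18] Stetkær, H. (2003): *On Jensen's functional equation on groups*, Aequationes Mathematicae 66, pp. 100–118.

[19] Tao, T. (2014): *Hilbert's fifth problem and related topics*, American Mathematical Society, Providence.
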